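# Weighted spin overlaps in population annealing: the pairing of replicas sets the order of the bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-energy weighted averaging over many population annealing runs removes the bias of single-replica averages at any population size $R$. Spin overlaps involve two replicas and are often measured by pairing the members of one population. We show that their bias can survive the limit of infinitely many runs, and that its order depends on the pairing. Consider a fixed schedule with positive, bounded reweighting factors, with copies stored next to each other. The permutation method then has a bias of order $1/R$ with sequential search and of order $1/R^2$ with random search. We compute both coefficients, which are non-zero already for two spins. In contrast, the cyclic shift by half the population has a bias exponentially small in $R$. These results hold for multinomial resampling, and for nearest-integer resampling on finite state spaces with a non-trivial last step. For multinomial resampling under a uniform mixing condition, the bias of the shift is at most $Ce^{-c\sqrt R}$ for schedules of any length, even when a single family takes over. No pairing rule is exact for all models.

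## I. Introduction

Population annealing (PA) carries a population of replicas through a sequence of distributions by alternating resampling and equilibration steps [1,2]. A run with $R$ replicas has systematic errors of order $1/R$. For averages of single-replica observables, these errors disappear when many independent runs are combined with free-energy weights [2]. In the language of sequential Monte Carlo, this is the unbiasedness of unnormalized particle measures [3].

The order parameter of a spin glass, however, is a function of two independent configurations. Wang, Machta and Katzgraber [4] measured it within one run, using a random permutation that is repaired until no replica is paired with a member of its own family. They argued that weighted averaging applies to this measurement too. Ebert, Gessert and Weigel [5] introduced two alternatives. One randomizes the search used in the repairs. The other pairs replicas whose indices differ by half the population size, relying on the localization of correlations in index space observed in Ref. [6]. This index shift was adopted mainly for its simplicity and speed, and in unweighted runs the three methods showed practically the same bias [5].

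We ask whether they remain equivalent after weighted averaging. They do not. For a fixed model, under the conditions stated in Sec. IV, the bias left after infinitely many runs is as follows.

| Pairing | Remaining bias |
|---|---|
| Permutation, sequential search | $(\rho^\flat-\rho)\otimes\nu(f)/R+o(R^{-1})$ |
| Permutation, random search | $-2\,\nu\otimes\nu(f)/R^2+o(R^{-2})$ |
| Cyclic index shift | $O(e^{-cR})$ |

Here $f$ is the observable, $\rho$ is the target distribution, and $\nu,\rho^\flat$ are explicit family statistics. For the index shift, every term of the expansion in $1/R$ vanishes.

Three lines of earlier work are closest to this result.

- Propagation of chaos bounds show that a randomly chosen pair of replicas is within $O(1/R)$ of the product distribution, and this order is sharp [7].
- For multinomial resampling, summing over all pairs from different families and using *squared* free-energy weights gives an exact two-replica identity [8,9]. That estimator differs from the ones above, and a run with only one surviving family contributes nothing to it.
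- At the level of families, the index shift is randomized systematic sampling of two units. Hartley and Rao [10] expanded the pair probabilities of that design, and we rederive a smoothed form of their expansion.

To our knowledge, the cancellation between the index shift and the free-energy weight has not been observed before.

Section II describes the algorithm and Sec. III the pairings. Section IV develops an exchange argument with auxiliary "ghost" replicas and derives the results. We conclude in Sec. V. The appendices contain the estimates.

## II. Algorithm

### A. General framework

Let $\rho_0,\dots,\rho_n=\rho$, with $n\ge1$, be distributions on a standard Borel space $\Gamma$. We assume throughout that the ratios $g_k=d\rho_{k+1}/d\rho_k$ are positive and bounded. The equilibration routine at step $k$ is a Markov kernel $P_k$ that preserves $\rho_k$. It may be the identity. Put

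$$
A_{k+1}(x,dy)=g_k(x)P_{k+1}(x,dy),\qquad A_{k,l}=A_{k+1}\cdots A_l,\qquad K=\max_{0\le k\le l\le n}\ \sup A_{k,l}1 .
$$

Then $\rho_kA_{k,l}=\rho_l$ and $1\le K<\infty$. For a target size $R\ge2$, PA starts from an array of $R$ independent samples of $\rho_0$. For $k=0,\dots,n-1$ it performs the following steps.

(i) Compute the total weight $T_k=\sum_jg_k(x_j)$ of the current array.

(ii) Give a replica in state $x$ a number of children with mean $\tau=Rg_k(x)/T_k$. *Multinomial* resampling draws $R$ parents independently in proportion to their weights. *Nearest-integer* resampling gives each replica, independently, $c$ children with probability $p_\tau(c)=\max(0,1-|\tau-c|)$.

(iii) Store the children in the order of their parents.

(iv) Move each child independently with $P_{k+1}$.

The normalization of $g_k$ is not needed to run the algorithm. We write $x_1,\dots,x_N$ for the final array. A *family* consists of the descendants of one initial replica, and by step (iii) it occupies an interval. Below, $C$ and $c$ denote positive constants that may change from line to line.

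### B. Free-energy weights

Up to a factor common to all runs, the free-energy weight of a run is [5,6]

$$
W=\frac NR\prod_{k=0}^{n-1}\frac{T_k}R. \tag{1}
$$

This is the full weight, including the factors for fluctuating population size. It satisfies $\mathbb EW=1$ (see Lemma 1). By the strong law of large numbers, the weighted average of a bounded statistic $Y$ over $M$ independent runs converges almost surely to $\mathbb E[WY]$ as $M\to\infty$.

### C. Families in large populations

We will use a standard comparison with branching processes. Give each potential replica an infinite list of potential children with their states. Also give it a uniform variable $U\in[0,1]$ for nearest-integer resampling, or a unit-rate Poisson process $\mathcal N$ for multinomial resampling.

Given $\lambda=(\lambda_0,\dots,\lambda_{n-1})$, a replica in state $x$ at step $k$ keeps its first $\lfloor\lambda_kg_k(x)+U\rfloor$, respectively $\mathcal N(\lambda_kg_k(x))$, children. We call this the *free process*. It increases with $\lambda$. For deterministic $\lambda$ its families are i.i.d., and their sizes have all exponential moments.

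PA is the free process with a random $\lambda$. For nearest-integer resampling, $\lambda_k=R/T_k$. For multinomial resampling, $\lambda_k$ is the first value that yields $R$ children, so $\lambda_kT_k$ is Gamma distributed with shape $R$.

If $|\lambda_i-1|\le\varepsilon'$ for $i<k$, then $T_k$ lies between its values in the free processes with $\lambda\equiv1\pm\varepsilon'$. These are sums of $R$ i.i.d. terms with means $(1\pm\varepsilon')^k$. Chernoff's bound and induction on $k$ give, for a fixed model and any $\varepsilon>0$,

$$
\mathbb P\big(\max_k|\lambda_k-1|>\varepsilon\big)\le Ce^{-cR}. \tag{2}
$$

The same comparison shows that $N/R\to1$ and $W\to1$ in probability. Since there are at most $(k+1)R$ replicas at step $k$, the weight $W$ is bounded uniformly in $R$.

Let $\xi_1,\dots,\xi_d$ be the final states, in order, of one family of the free process with $\lambda\equiv1$. Then $\mathbb E\sum_i\delta_{\xi_i}=\rho$. Define

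$$
\nu=\mathbb E\Big[d\sum_{i=1}^d\delta_{\xi_i}\Big]-\mathbb E[d^2]\,\rho,\qquad \rho^\flat=\text{law of }\xi_1\text{ given }d\ge1 . \tag{3}
$$

The signed measure $\nu$ describes the covariance between the state of a replica and the size of its family.

## III. Spin overlap and pairings

Let $f:\Gamma^2\to[0,1]$ be measurable and symmetric. For $V$ Ising spins with overlap $q(x,y)=V^{-1}\sum_as_a(x)s_a(y)$, one may take $f=q^2$ or the indicator of any set of overlap values. A permutation $\pi$ of $\{1,\dots,N\}$ gives the estimator and the *remaining bias*

$$
\widehat f=\frac1N\sum_{j=1}^Nf(x_j,x_{\pi(j)}),\qquad B(f)=\mathbb E[W\widehat f\,]-\rho\otimes\rho(f). \tag{4}
$$

### A. Pairings from permutations

Draw $\pi$ uniformly and write the pairs $(j,\pi(j))$ as the columns of a table with two rows. A column is *incestuous* if both entries belong to the same family. Pass through the columns from left to right. At an incestuous column, search cyclically to the right for the first column containing no member of that family, and exchange the two bottom entries. We call this a *repair*.

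With *sequential search* [4], the columns are listed in the order $j=1,\dots,N$. With *random search* [5], they are listed in an independent uniform order. The remaining biases are denoted by $B^{\rm seq}$ and $B^{\rm rdm}$. If a large family prevents a repair, $\widehat f$ may be given any value in $[0,1]$.

### B. Pairings from index shifts

Here $\pi(j)=j+s(N)\bmod N$, where $s$ is any integer-valued function with $N/4\le s(N)\le3N/4$ for $N\ge2$. The remaining bias is $B^{\rm shift}$.

For even $N$, the choice $s(N)=\lfloor N/2\rfloor$ gives the estimator of Ref. [5]. For odd $N$, that reference leaves out the last replica. Our results concern the cyclic version, which uses every replica twice.

## IV. Weighted averages

### A. Key ideas and ghost replicas

Under the weight $W$, the ancestral line of a randomly chosen replica has the law

$$
\mu(dy)=\rho_0(dy_0)A_1(y_0,dy_1)\cdots A_n(y_{n-1},dy_n),
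$$

whose endpoint has law $\rho$. This is the spine construction for branching processes [11] and conditional sequential Monte Carlo [12].

Our idea is to insert further independent spines. As soon as there is one extra spine, it can be exchanged with the ancestral line of the partner replica, which forces the partner to have the correct law. The actual simulation is then recovered by extrapolating to zero extra spines.

The *ghost process* $\mathbb P_r$ contains independent paths $y^0,\dots,y^r$ of law $\mu$, called ghosts. Ghosts are not stored in the array, but they act as parents and their weights are included in $T_k$. A ghost has *left* and *right* children, which are placed at the respective ends of the array and are normal replicas from then on.

- For multinomial resampling, start with $R-1$ replicas. At each step, draw $R-1$ parents among the replicas and ghosts. If a ghost has $c$ children, the number of left children is uniform on $\{0,\dots,c\}$.
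- For nearest-integer resampling, start with $R-1-r$ replicas. A ghost in state $y$ has $a$ left and $b$ right children with probability $p_\tau(a+b+1)/\tau$, where $\tau=Rg_k(y)/T_k$.

In this process, let $N-1$ be the final length of the array and $X$ the state at position $s(N)$. Put $X=y^0_n$ if $N=1$. Let $E_D$ be the event that this position is occupied by a descendant of the initial replica $D$, and let $E=\bigcup_DE_D$.

**Lemma 1.** We have $\mathbb EW=1$ and $\mathbb E[W\widehat f^{\,\rm shift}]=\mathbb E_0f(y^0_n,X)$. For $r\ge1$ and every $D$,

$$
\mathbb E_r[f(y^0_n,X);E_D]=\mathbb E_r[f(y_n^0,y_n^1);E_D]. \tag{5}
$$

*Proof:* Mark a parent in state $x$ and sum over the choice of a marked child, which has $a$ siblings on its left and $b$ on its right and moves to $dx'$. The resulting measure is

$$
\frac{R^*}{T_k}\,A_{k+1}(x,dx')\times\big(\text{law of the other children when the marked parent acts as a ghost}\big). \tag{6}
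$$

For nearest-integer resampling, $R^*=R$, and Eq. (6) is the factorization $p_\tau=\tau\cdot(p_\tau/\tau)$. For multinomial resampling, $R^*$ is the number of draws, and the other children come from $R^*-1$ draws. In that case Eq. (6) follows from

$$
\mathrm{Mult}_{R^*}(\dots,c+1,\dots)=\frac{R^*g_k(x)}{T_k}\,\frac{\mathrm{Mult}_{R^*-1}(\dots,c,\dots)}{c+1},\qquad c=a+b .
$$

Apply Eq. (6) along the ancestral line of $j$ in

$$
W\widehat f=\frac1R\prod_k\frac{T_k}R\,\sum_jf(x_j,x_{\pi(j)}).
$$

The factors $R/T_k$ cancel the product, the line acquires the law $\mu$, and the sum over its initial ancestor cancels $1/R$. Reading the population cyclically, starting just after the line, gives $\mathbb P_0$. Left and right siblings trade places, which is harmless because the law of $(a,b)$ is symmetric. This proves the second claim, and $f=1$ gives the first.

For Eq. (5), sum over the final members of family $D$ and apply Eq. (6) along their ancestral lines $x$. The left-hand side becomes

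$$
\int\mu(dx)\,\mu(dy^0)\cdots\mu(dy^r)\,f(y_n^0,x_n)\,H_D(x,y^0,\dots,y^r). \tag{7}
$$

Here $H_D$ is the expectation of $\prod_k(R^*/T_k)$ times the indicator that $x_n$ has position $s(N)$, in the process where $x$ acts as one more ghost. This position is one plus the number of final descendants of the initial replicas $1,\dots,D-1$ and of the left children of $x,y^0,\dots,y^r$.

The dynamics, the $T_k$, this position and $N$ all treat $x$ and $y^1$ alike. Hence $H_D$ is unchanged when $x_k$ and $y_k^1$ are exchanged at any single step $k$. Exchanging the entire paths proves Eq. (5). ∎

Now let $\mathcal G\subset E$ be an event with $\mathbb P_r(\mathcal G^c)\le\epsilon$ for $0\le r\le m$. Put

$$
a_r=\mathbb E_r[f(y_n^0,X);\mathcal G],\qquad \Delta_m=\sum_{r=0}^m(-1)^r\binom mra_r .
$$

The pair $(y^0_n,y^1_n)$ has law $\rho\otimes\rho$, so Eq. (5) gives $|a_r-\rho\otimes\rho(f)|\le2\epsilon$ for $r\ge1$. Solving the definition of $\Delta_m$ for $a_0$ yields, for $m\ge1$,

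$$
|B^{\rm shift}(f)|\le|\Delta_m|+2^{m+1}\epsilon. \tag{8}
$$

It remains to show that the high-order difference $\Delta_m$ is small.

### B. Convergence for index shifts

We consider three settings.

(a) Resampling is multinomial.

(b) Resampling is multinomial, and there is a $\kappa$ such that $g_k(x)\le\kappa g_k(y)$ and $P_k(x,\cdot)\le\kappa P_k(y,\cdot)$ for all $k,x,y$.

(c) Resampling is nearest-integer, $\Gamma$ is finite, $\rho_0$ has full support, and $g_{n-1}$ is not constant.

**Theorem 1.** Uniformly in $f$ and in the shift function $s$,

$$
|B^{\rm shift}(f)|\le
\begin{cases}
(CR)^{n+2}\exp[-cR/(Kn)^3]&\text{in case (a)},\\
C\exp(-c\sqrt R)&\text{in case (b)},\\
C\exp(-cR)&\text{in case (c)}.
\end{cases}
$$

The constants are absolute in case (a), depend only on $\kappa$ in case (b), and depend on the model in case (c).

*Proof:* Appendices A and C bound both terms of Eq. (8) in cases (a) and (c). Appendix B treats case (b), inserting the extra ghosts only during the last $\lceil\sqrt R\rceil$ steps. ∎

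Cases (a) and (c) require no mixing. In case (a), the size of the state space enters only through $K$. Case (b) holds for every $n$, although at fixed $R$ a single family takes over with probability tending to one as $n\to\infty$. In that setting, the index shift does not need the condition that all families be smaller than half the population.

### C. Convergence for permutations

**Theorem 2.** Fix a model satisfying (a) or (c), and fix $f$. As $R\to\infty$,

$$
B^{\rm seq}(f)=\frac{(\rho^\flat-\rho)\otimes\nu(f)}R+o(R^{-1}),\qquad
B^{\rm rdm}(f)=-\frac{2\,\nu\otimes\nu(f)}{R^2}+o(R^{-2}).
$$

*Proof:* We use an index shift as a nearly exact reference. Fix a smooth probability density $\varphi$ supported in $[1/4,3/4]$. Let $\widehat f^{\,\varphi}$ use a random shift $s$ with probability proportional to $\varphi(s/N)$, or $s=\lfloor N/2\rfloor$ if all these values vanish. This is a mixture of the rules in Theorem 1, so its remaining bias is exponentially small.

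Let $L=\lceil\ln^2R\rceil$, and write $\widetilde O$ for a bound up to powers of $L$. Let $\mathcal B$ be the event that $R/2\le N\le2R$ and every family has at most $L$ final members. By Sec. II C, $\mathbb E[W;\mathcal B^c]$ decays faster than any power of $R$.

Let $d_j$ be the size of the family of $j$, and let $j^*$ be the first member of the cyclically next surviving family. Put

$$
\bar d=\frac1N\sum_jd_j,\qquad\widehat\rho=\frac1N\sum_j\delta_{x_j},\qquad\widehat\nu=\frac1N\sum_j(d_j-\bar d)\delta_{x_j},
$$

$$
f^\circ(x,y)=(\delta_x-\widehat\rho)\otimes(\delta_y-\widehat\rho)(f),\qquad S=\frac1N\sum_jd_jf^\circ(x_{j^*},x_j).
$$

Let $\mathcal F$ denote the unordered collection of families, with their histories and internal orders. It determines $W$, and given $\mathcal F$ the order of the families is uniform. Appendix D shows that on $\mathcal B$,

$$
\mathbb E[\widehat f^{\,\rm rdm}-\widehat f^{\,\varphi}\mid\mathcal F]=-2N^{-2}\,\widehat\nu\otimes\widehat\nu(f)+\widetilde O(N^{-3}), \tag{9}
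$$

$$
\mathbb E[\widehat f^{\,\rm seq}-\widehat f^{\,\rm rdm}\mid\text{the run}]=N^{-1}S+\widetilde O(N^{-2}). \tag{10}
$$

Both $\widehat\nu\otimes\widehat\nu(f)$ and $S$ are built from $R/N$ and from single and double averages over families, or over consecutive surviving families. The summands are bounded by polynomials in the family sizes. In the free process with $\lambda\equiv1$, the law of large numbers gives

$$
\widehat\nu\otimes\widehat\nu(f)\to\nu\otimes\nu(f),\qquad S\to(\rho^\flat-\rho)\otimes\nu(f).
$$

By Eq. (2), PA lies between the free processes with $\lambda\equiv1\pm\varepsilon$ with overwhelming probability. The probability that a given family differs between these two processes tends to zero with $\varepsilon$. By the Cauchy–Schwarz inequality and the moment bounds, so does the contribution of such families and their neighbors. Thus the same limits hold in probability for PA.

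The comparison also bounds both quantities in mean square on $\mathcal B$. Multiplying Eqs. (9) and (10) by $W$ and taking expectations finishes the proof. ∎

### D. Examples and the impossibility of an exact pairing

For Ising spins, Theorem 2 gives

$$
\lim_{R\to\infty}R^2B^{\rm rdm}(q^2)=-\frac2{V^2}\sum_{a,b}\nu(s_as_b)^2\le0 .
$$

To see that the coefficients need not vanish, take one cooling step without equilibration. Then $\nu(h)=\mathrm{cov}_\rho(g_0,h)$. For any non-constant Hamiltonian $H=-\sum J_{ab}s_as_b$ we have $\nu(H)<0$, so the limit above is strictly negative.

In the same setting, $d\rho^\flat/d\rho$ is proportional to $(1-e^{-g_0})/g_0$ for multinomial resampling and to $\min(1,1/g_0)$ for nearest-integer resampling. For two spins with $H=-s_1s_2$, this gives $(\rho^\flat-\rho)(s_1s_2)<0<\nu(s_1s_2)$. Hence $RB^{\rm seq}(q^2)$ has a strictly negative limit as well.

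**Proposition 3.** Let $\Gamma=\{0,1\}$, $n=1$, $\rho_0(1)=p$, $g_0(x)\propto1+x$ and $f(x,y)=xy$, with multinomial resampling and no equilibration. Every pairing rule that depends on the run, but not otherwise on $p$, satisfies $\sup_p|B(f)|\ge(4e)^{-R-1}$.

*Proof:* The function $(1+p)\mathbb E[W\widehat f\,]$ is a polynomial in $p$ of degree at most $R$, whereas

$$
(1+p)\,\rho\otimes\rho(f)=4(p-1)+\frac4{1+p}.
$$

With $h=1/(R+1)$, the $(R+1)$th difference of $(1+p)B$ on the grid $0,h,\dots,1$ therefore has modulus

$$
\frac{4\,(R+1)!\,h^{R+1}}{\prod_{i=0}^{R+1}(1+ih)}\ge4(2e)^{-R-1}.
$$

It is also at most $2^{R+2}\sup_p|B|$. ∎

## V. Conclusions

Choosing partners from different families does not make weighted overlap measurements exact. In the settings above, the three pairings compared in Ref. [5] leave biases of three different orders, and the simplest pairing is asymptotically the most accurate. Proposition 3 shows that no rule can achieve a faster than exponential decay uniformly over models.

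These statements concern the limit of infinitely many runs with the full weights (1). They do not conflict with the comparison of unweighted runs in Ref. [5], and they do not describe the additional errors at finite $M$. Our constants are far from optimized, so the size of the effect for hard spin-glass samples remains a numerical question.

## Appendix A: Multinomial resampling

Put $R'=R-1$, $\theta=1/(50Kn)$ and $m=\lfloor c_0R/(Kn)^3\rfloor$, where $c_0$ is a small absolute constant. If $m=0$, the claimed bound is trivial. Otherwise $R$ is large and $m+1\le\theta R/10$.

*Poisson representation.* Adjoin to $\mathbb P_r$ the variables $\lambda_k=\zeta_k/T_k$, where the $\zeta_k$ are independent Gamma variables of shape $R'$. Given the past, the density of $\lambda_k$ is $R'/\lambda_k$ times the probability that a Poisson variable of mean $\lambda_kT_k$ equals $R'$. For any functional $Y\ge0$, therefore,

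$$
\mathbb E_rY=\int\prod_{k<n}\frac{R'\,d\lambda_k}{\lambda_k}\;\mathbb E_r^\lambda[Y;\text{ every generation has size }R']. \tag{A1}
$$

Under $\mathbb P_r^\lambda$, every replica or ghost independently has a Poisson number of children with mean $\lambda_kg_k$. The same formula holds for fewer than $n$ steps.

Write $\Lambda_l=\prod_{k<l}\lambda_k$, and let $\mathcal L$ be the set where all $\Lambda_l\in[1/2,2]$. Its mass in Eq. (A1) is $(R'\ln4)^n\le(2R)^n$.

*Exponential moments.* Suppose that $\Lambda_0,\dots,\Lambda_l\in[1/2,2]$, and that $\phi\ge0$ satisfies $A_{k,l}\phi\le K$ for all $k\le l$. Let $Z$ be the sum of $\phi$ over the step-$l$ descendants of one replica. For any starting step and state,

$$
\mathbb E^\lambda e^{\theta Z}\le e^{0.1/n}. \tag{A2}
$$

For a replica drawn from $\rho_0$ at step $0$,

$$
\mathbb E^\lambda e^{\theta Z}\le e^{1.25\,\theta\Lambda_l\rho_l(\phi)},\qquad\mathbb E^\lambda e^{-\theta Z}\le e^{-0.8\,\theta\Lambda_l\rho_l(\phi)}. \tag{A3}
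$$

To see this, let $\psi_k(x)=\pm\ln\mathbb E^\lambda e^{\pm\theta Z}$ for a replica in state $x$ at step $k$. Then

$$
\psi_l=\theta\phi,\qquad\psi_k=\pm\lambda_kA_{k+1}(e^{\pm\psi_{k+1}}-1).
$$

With $\varepsilon=0.1/n$, the quantity $\pm(e^{\pm\psi}-1)$ lies between $(1-\varepsilon)\psi$ and $(1+\varepsilon)\psi$ whenever $0\le\psi\le\varepsilon$. By backward induction, $\psi_k$ lies between $(1-\varepsilon)^{l-k}$ and $(1+\varepsilon)^{l-k}$ times $\theta(\Lambda_l/\Lambda_k)A_{k,l}\phi$. The induction closes because $4e^{0.1}\theta K\le\varepsilon$. This proves Eq. (A2). Averaging over $\rho_0$ costs one more factor $1\pm\varepsilon$ and gives Eq. (A3).

*The good event.* Let $\mathcal G$ be the event that $\lambda\in\mathcal L$ and that $E_D$ holds for some $D$ with at least $R/50$ initial replicas on either side.

Suppose that $\Lambda_{l+1}$ is the first product to leave $[1/2,2]$. Then $\zeta_l/R'\notin[0.75,1.4]$ or $T_l/(R'\Lambda_l)\notin[0.7,1.5]$. The first event has probability at most $Ce^{-cR}$.

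For the second, take $\phi=g_l$. Outside an event of $\mathbb P_r^\lambda$-probability $Ce^{-c\theta R}$, two bounds hold. By Eq. (A3), the initial families contribute between $0.7R'\Lambda_l$ and $1.3R'\Lambda_l$ to $T_l$. By Eq. (A2), applied to each of the at most $(m+1)n$ ghost states, the ghosts and their descendants contribute at most $0.1R'$.

Now take $l=n$ and $\phi=1$. Outside an event of the same order, each of three groups has fewer than $R/8$ final descendants: the ghosts, the first $\lceil R/50\rceil$ initial replicas, and the last $\lceil R/50\rceil$ initial replicas. Since $R/4\le s\le3R/4$, the selected position then lies in an admissible family. Transferring these estimates by Eq. (A1) gives

$$
\epsilon\le Cn(2R)^ne^{-c\theta R}. \tag{A4}
$$

*The alternating sum.* Fix $\lambda\in\mathcal L$ and an admissible $D$. Condition on family $D$ and on ghost $0$ with its descendants, and choose a final member of family $D$. Only families with at most $R$ members contribute.

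The requirements that all generations have size $R'$ and that this member be selected prescribe a vector in $\mathbb Z^{n+1}$. It consists of the numbers of remaining replicas at steps $1,\dots,n$, and the final number of these to the left of family $D$.

This vector is a sum of independent contributions. Let $\Phi_-,\Phi_+,\Psi$ be the characteristic functions of the contributions from a family left of $D$, a family right of $D$, and a ghost. By Fourier inversion, the alternating sum over $r$ of the probability of any prescribed value has modulus at most

$$
\sup_\omega|\Phi_-(\omega)|^{D-1}\,|\Phi_+(\omega)|^{R'-D}\,|1-\Psi(\omega)|^m. \tag{A5}
$$

Fix $\omega$. For $1\le k\le n$, let $\chi_{k,\pm}(x)$ be the characteristic function of the contribution from a replica in state $x$ at step $k$ on side $\pm$, together with its descendants. Put $\delta=\max_{k,\pm}\rho_k(|1-\chi_{k,\pm}|)$.

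A ghost at step $k-1$ has law at most $K\rho_{k-1}$, and $\lambda_{k-1}\le4$. Its children therefore have intensity at most $4K\rho_k$, split equally between the sides. Using $|1-\prod z_i|\le\sum|1-z_i|$ on the unit disk, we get $|1-\Psi|\le4Kn\delta$. If $\delta\le1/(8Kn)$, the expression in Eq. (A5) is thus at most $2^{-m}$.

Otherwise choose $k$ and a side attaining $\delta$, and put $\phi=\frac12A_k(1-\operatorname{Re}\chi_{k,\pm})$. Since $1-\operatorname{Re}z\ge|1-z|^2/2$ on the unit disk, $\rho_{k-1}(\phi)\ge\delta^2/4$. Conditioning a family on its history up to step $k-1$ and using Eq. (A3) with $l=k-1$ gives

$$
|\Phi_\pm|\le\mathbb E^\lambda e^{-2\lambda_{k-1}Z}\le\mathbb E^\lambda e^{-\theta Z}\le e^{-\theta\delta^2/10}.
$$

The expression in Eq. (A5) is then at most $2^m\exp[-cR/(Kn)^3]$. For small $c_0$, this is again at most $2^{-m}$.

Summing over $D$ and the chosen member, and integrating over $\mathcal L$, yields $|\Delta_m|\le R^2(2R)^n2^{-m}$. Together with Eqs. (8) and (A4), this proves case (a). ∎

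## Appendix B: Schedules of arbitrary length

Here constants depend only on $\kappa$, and we may assume that $R$ is large. Put $\ell=\lceil\sqrt R\rceil$, $m=\lfloor c_0\sqrt R\rfloor$ and $t=\max(n-\ell,0)$.

Run $\mathbb P_0$ until step $t$. Regard the $R-1$ replicas then present as the initial replicas that define families and the events $E_D$. Start ghosts $1,\dots,r$ at step $t$ with path law $\rho_tA_{t+1}\cdots A_n$, so that their endpoints still have law $\rho$.

*Approximate exchange.* If $t=0$, Eq. (5) applies. Otherwise condition on the array at step $t$ and on $y^0$. Equation (7) holds with $x_t$ fixed, and $H_D$ keeps its symmetry at each step.

Since $\rho_kP_k=\rho_k$, the kernel $P_k$ has a density $p_k\in[\kappa^{-1},\kappa]$ with respect to $\rho_k$. Condition also on $y_t^1$ and on the unordered pairs $\{x_k,y_k^1\}$ for $k>t$. The only factors that depend on the assignment within these pairs are

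$$
p_k(x_{k-1},x_k)\,p_k(y^1_{k-1},y^1_k).
$$

Each depends only on which of the two matchings joins consecutive pairs. These matchings are thus independent, and each choice has probability at least $1/(1+\kappa^4)$. The probabilities of the two final assignments differ by at most $[1-2/(1+\kappa^4)]^\ell$. Hence Eq. (5), summed over $D$, holds up to $e^{-c\ell}$, and Eq. (8) acquires an additional term $2^me^{-c\ell}$.

*The good event.* The functions $h_k=A_{k,n}1$ satisfy $\sup h_k\le\kappa^2\inf h_k$. Let $\eta=1/(100\kappa^2)$. At a step $k\ge t$, mark at most $\eta R$ replicas. Afterwards mark all children of marked replicas and of ghosts. Let $u_l$ be the marked share of $\sum_jh_l(x_j)$ at step $l$, so that $u_k\le1/50$.

Given the past and the ghost paths, the next generation consists of $R-1$ i.i.d. draws. The ratio of the expected numerator and denominator of $u_{l+1}$ is at most $u_l+C(m+1)/R$. By the Cauchy–Schwarz inequality, the conditional mean of $u_{l+1}$ differs from this ratio by at most $C/R$.

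Changing one draw changes $u_{l+1}$ by at most $C/R$. Apply the Azuma–Hoeffding inequality over the at most $\ell R$ draws. For small $c_0$, it shows that fewer than $R/20$ final replicas are marked, except with probability $e^{-cR/\ell}$.

Take a union bound over all steps $k$ and all intervals of initial replicas, marking the step-$k$ descendants of the interval whenever there are at most $\eta R$ of them. Outside an event of probability $CR^2\ell e^{-cR/\ell}$, the ghosts together, and each single family, have fewer than $R/20$ final descendants. Then some $E_D$ holds. The families on either side of $D$ have more than $R/20$ final members in total, and hence more than $\eta R$ members at every step.

Count the descendants of left and right ghost children towards the respective sides of $D$. Let $\mathcal G_D$ be the event that both sides have at least $\eta R$ members at all steps $t\le k<n$. Then $\mathcal G=\bigcup_D(E_D\cap\mathcal G_D)$ has $\epsilon\le CR^2\ell e^{-cR/\ell}$.

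*The alternating sum.* The uniform split of a ghost's children can be generated by drawing $v$ uniformly from $[0,1]$ and sending each child left with probability $v$. Condition on all these variables, the ghost paths and the array at step $t$, and fix $D$.

For each draw, record its state. Also record its side or, if it belongs to family $D$, its parent. These records form a Markov chain and determine $f(y_n^0,X)1_{E_D\cap\mathcal G_D}$.

Multiply the weight of ghost $i\ge1$ by $z_i$, so that $z\in\{0,1\}^m$ selects a subset of the extra ghosts. One draw then has law proportional to $\alpha+\sum_iz_i\gamma_i$. Here $\alpha$ comes from the replicas and ghost $0$, and $\gamma_i$ comes from ghost $i$. While both sides have at least $\eta R$ members, assumption (b) gives $d\gamma_i/d\alpha\le\kappa^2/(\eta R)$.

For complex $|z_i|\le9$, the function $\phi=\sum_iz_i\,d\gamma_i/d\alpha$ thus satisfies $|\phi|\le Cm/R\le1/2$. The likelihood ratio of one draw relative to $z=0$ is $(1+\phi)/(1+\mathbb E_0\phi)$, where the expectation is conditional on the past. It has conditional mean one and second absolute moment at most $1+Cm^2/R^2$.

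Let $b(z)$ be the $\mathbb P_0$-expectation of $f(y_n^0,X)1_{E_D\cap\mathcal G_D}$ times the product of all these ratios. It is analytic on the polydisk. By successive conditioning and the Cauchy–Schwarz inequality, $|b(z)|\le e^{C\ell m^2/R}\le2^m$ for small $c_0$.

The alternating sum of $b$ over $\{0,1\}^m$ equals, up to sign, $\int_{[0,1]^m}\partial_1\cdots\partial_mb$. Cauchy's estimate on circles of radius $8$ bounds it by $4^{-m}$. Averaging and summing over $D$ gives $|\Delta_m|\le R4^{-m}$. Therefore

$$
|B^{\rm shift}(f)|\le R4^{-m}+C2^m\big(e^{-c\ell}+R^2\ell e^{-cR/\ell}\big),
$$

which proves case (b) for small $c_0$. ∎

## Appendix C: Nearest-integer resampling

Put $m=\lfloor c_0R\rfloor$ and $\lambda_k=R/T_k$. For a small $\varepsilon$ chosen below, let $\mathcal G$ be the event that all $|\lambda_k-1|\le\varepsilon$ and that $E_D$ holds for some $D\in[R/50,49R/50]$.

*The good event.* While $\lambda_k\le2$, every offspring number is at most $2K+1$. The ghosts and the missing initial replicas then change all counts by at most $C(m+1)$. For small $c_0$, the induction behind Eq. (2) therefore applies to $\mathbb P_r$, uniformly in $r\le m$.

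It also shows that $N/R$ is close to one and that each of the two outer blocks of families has at most $(1/50+\varepsilon)R$ final members, outside an exponentially unlikely event. Thus $\epsilon\le Ce^{-cR}$, with $c$ independent of $c_0$ once $c_0$ is small enough.

*The alternating sum.* Fix $D$. Let the vector $\mathbf V$ list the occupation numbers of all states at all steps $k<n$, including the ghosts, and the final numbers of replicas on the two sides of family $D$. It determines $\lambda$ and takes at most $(CR)^{n|\Gamma|+2}$ values on $\mathcal G$.

On $\{\mathbf V=\mathbf v\}$, every history has the same probability as in the process with the deterministic parameter $\lambda(\mathbf v)$. In that process, families and ghosts are independent. Condition on family $D$ and on ghost $0$ with its descendants. Then $\mathbf v$ determines $f(y_n^0,X)1_{E_D}$.

Define $\Phi_\pm$ and $\Psi$ as the characteristic functions of the contributions to $\mathbf V$ from a family on either side and from a ghost with its descendants. Each extra ghost replaces one family on the right. By Fourier inversion, the alternating sum of the probabilities of $\{\mathbf V=\mathbf v\}$ is bounded by

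$$
\sup_\omega|\Phi_-|^{D-1}\,|\Phi_+|^{R-1-m-D}\,|\Phi_+-\Psi|^m. \tag{C1}
$$

We claim that at $\lambda\equiv1$, the equalities $|\Phi_-|=|\Phi_+|=1$ imply $\Psi=\Phi_+$. Indeed, they force the phase contributed by a family to be almost surely constant.

Since $g_{n-1}$ is non-constant with mean one, some state has $0<g_{n-1}(x)<1$. A family contains this state at step $n-1$ with positive probability, and the replica concerned can have zero children or one. Hence both frequencies conjugate to the final counts vanish modulo $2\pi$.

The phase of the occupation numbers alone therefore equals $\Phi_+$ almost surely. By Eq. (6), the occupation numbers of a ghost with its descendants have the law of those of a family, biased by its final size. That law is absolutely continuous with respect to the unbiased one, which proves the claim.

All three functions are continuous in $(\lambda,\omega)$, and $\omega$ ranges over a torus. By compactness, there are $\varepsilon,\eta>0$ such that whenever $\max_k|\lambda_k-1|\le\varepsilon$,

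$$
|\Phi_+-\Psi|\le\tfrac12\quad\text{or}\quad\min_\pm|\Phi_\pm|\le1-\eta .
$$

So Eq. (C1) is at most $\max\{2^{-m},2^m(1-\eta)^{R/100}\}$, which equals $2^{-m}$ for small $c_0$. Summing over $D$ and $\mathbf v$ costs a power of $R$. Equation (8) now proves case (c). ∎

## Appendix D: Calculations from Sec. IV C

We work on $\mathcal B$ with $R$ large. For replicas $i,j$, let $P_{ij}$ be the probability, given $\mathcal F$, that $\pi(i)=j$. Both $P^\varphi$ and $P^{\rm rdm}$ are doubly stochastic and vanish within families. For $i,j$ in different families, call an expression *additive* if it has the form $\alpha_i+\beta_j+\widetilde O(N^{-3})$.

### 1. Pair probabilities for shifts

Generate the cyclic order by placing the families independently and uniformly on a circle. The distance from $i$ to $j$ is then $o+N'U+\xi$, where $1\le o\le2L$ is fixed, $N'=N-d_i-d_j$, and $U$ is uniform on $[0,1]$. Given $U$, each other family lies between $i$ and $j$ independently with probability $U$, and $\xi$ is the centered total size of those that do.

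Since $\sum_s\varphi(s/N)=N[1+O(N^{-3})]$, we have

$$
NP^\varphi_{ij}=\mathbb E\,\varphi\big((o+N'U+\xi)/N\big)+O(N^{-3}).
$$

Expand to fifth order in $\xi/N$. The remainder is $\widetilde O(N^{-3})$.

The moment $\mathbb E[\xi^k\mid U]$ is a polynomial in $U$ of degree at most $k$. Let $c_k$ be its coefficient of $U^k$, and let $\sigma_k$ be the sum of the $k$th powers of the other family sizes. The Bernoulli cumulants give

$$
c_0=1,\quad c_1=0,\quad c_2=-\sigma_2,\quad c_3=2\sigma_3,\quad c_4=3\sigma_2^2-6\sigma_4,\quad c_5=\widetilde O(N^2).
$$

Integrate the $k$th term by parts $k$ times in $U$. There are no boundary terms because of the support of $\varphi$, and the result is $(-1)^kc_kN/N'^{\,k+1}$. We obtain the Hartley–Rao expansion [10] in the form

$$
NP_{ij}^\varphi=\frac N{N'}\Big[1-\frac{\sigma_2}{N'^2}-\frac{2\sigma_3}{N'^3}+\frac{3\sigma_2^2}{N'^4}\Big]+\widetilde O(N^{-3}).
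$$

Here $\sigma_2=N\bar d-d_i^2-d_j^2$. To this order, the only term involving both $d_i$ and $d_j$ comes from $N/N'$. Hence

$$
NP_{ij}^\varphi-2d_id_j/N^2\quad\text{is additive.} \tag{D1}
$$

### 2. Pair probabilities for random search

We show that $NP^{\rm rdm}_{ij}$ is additive. The two rows of the table are independent uniform orderings. The probability of at least $k$ incestuous columns is at most $(2L)^k/k!$ for $k\le N/2$. Thus there are at most $L^2$ of them, apart from an event less likely than any power of $1/N$. A repair creates no incestuous column and searches over a distance of at most $2L$.

Let $i$ be the top entry of column $t$, and let $j$ initially be the bottom entry of column $t'$. Consider the cyclic window of columns within distance $L^4$ of $t$. Run the algorithm on this window alone, in the original order, abandoning searches that leave it.

The search intervals of the full and the local procedure together form connected components of length at most $4L^3$. The component containing $t$, if any, lies inside the window, and both procedures perform the same repairs on it. Up to a negligible event, the indicator of $\pi(i)=j$ is therefore a function $I_{t,t'}(\mathcal P)$ of the partition $\mathcal P$ of the window's cells into families. It vanishes if $t'$ is outside the window.

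Use Möbius inversion to write $I(\mathcal P)=\sum_{\mathcal Q\le\mathcal P}\widetilde I(\mathcal Q)$, summing over refinements. The *rank* of a partition is the number of cells minus the number of blocks. Given $t,t'$, the probability that $\mathcal P$ has rank at least three is $\widetilde O(N^{-3})$. There are $\widetilde O(1)$ partitions of rank at most two, and their coefficients are bounded. Thus

$$
NP_{ij}^{\rm rdm}=\frac1N\sum_{t,t'}\ \sum_{\operatorname{rank}\mathcal Q\le2}\widetilde I_{t,t'}(\mathcal Q)\,\mathbb P(\mathcal Q\le\mathcal P\mid t,t')+\widetilde O(N^{-3}).
$$

For rank zero, the probability is one. For rank one, it is affine in $(d_i,d_j)$. For example, an unspecified top cell and an unspecified bottom cell share a family with probability $(N\bar d-d_i-d_j)/(N-1)^2$.

For rank two, the probability factorizes over blocks up to $\widetilde O(N^{-3})$. To this accuracy, it depends on both $i$ and $j$ only if $\mathcal Q$ ties one cell to $i$ and another to $j$. For such a partition,

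$$
\widetilde I(\mathcal Q)=I(\text{both ties})-I(\text{first tie})-I(\text{second tie})+I(\text{no tie}).
$$

A tie that does not make a column incestuous has no effect on the procedure. We may therefore assume that $t\ne t'$ and that the ties make these two columns incestuous. For $t\notin\{1,N\}$, the four values are

$$
1_{\{t'=t\pm1\}},\qquad1_{\{t'=t+1\}},\qquad1_{\{t'=t-1\}},\qquad0,
$$

so $\widetilde I(\mathcal Q)=0$. The two remaining values of $t$ contribute $\widetilde O(N^{-3})$. This proves additivity.

### 3. Deriving Eq. (9)

By the previous two subsections,

$$
N(P_{ij}^{\rm rdm}-P_{ij}^\varphi)+\frac{2(d_i-\bar d)(d_j-\bar d)}{N^2}=\alpha_i+\beta_j+\widetilde O(N^{-3}).
$$

Sum the left-hand side over $j$ outside the family of $i$, or over $i$ outside the family of $j$. Both matrices are doubly stochastic and $\sum_j(d_j-\bar d)=0$, so each sum is $\widetilde O(N^{-2})$.

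Normalize $\sum_j\beta_j=0$. The row sums and the column sums give, respectively,

$$
\max|\alpha_i|\le\frac{2L}N\max|\beta_j|+\widetilde O(N^{-3}),\qquad\max|\beta_j|\le\max|\alpha_i|+\widetilde O(N^{-3}).
$$

Both maxima are thus $\widetilde O(N^{-3})$. Multiply by $f(x_i,x_j)/N^2$ and sum over pairs from different families. The missing pairs within families contribute $\widetilde O(N^{-3})$, and Eq. (9) follows.

### 4. Deriving Eq. (10)

For any permutation,

$$
\widehat f-\widehat\rho\otimes\widehat\rho(f)=\frac1N\sum_jf^\circ(x_j,x_{\pi(j)}).
$$

This has mean zero for the initial uniform permutation.

Consider sequential search. With probability $1-\widetilde O(N^{-1})$, no two incestuous columns belong to the same or to consecutive families, and no incestuous column $j$ has $\pi(j^*)$ in the family of $j$. Each incestuous column $j$ is then repaired with column $j^*$, and the repairs involve disjoint pairs of columns. The exceptional event contributes $\widetilde O(N^{-2})$ to the expected change of $\widehat f$, by the above bound on the number of incestuous columns.

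The repair at $j$ changes $N\widehat f$ by

$$
f^\circ(x_j,x_{\pi(j^*)})+f^\circ(x_{j^*},x_{\pi(j)})-f^\circ(x_j,x_{\pi(j)})-f^\circ(x_{j^*},x_{\pi(j^*)}).
$$

Given $\pi(j)$, the two terms containing $\pi(j^*)$ have mean $O(N^{-1})$, since $f^\circ$ is centered. Writing $j\sim j'$ for membership in the same family, we find

$$
\mathbb E[\widehat f^{\,\rm seq}\mid\text{the run}]=\widehat\rho\otimes\widehat\rho(f)+\frac SN-\frac1{N^2}\sum_{j\sim j'}f^\circ(x_j,x_{j'})+\widetilde O(N^{-2}).
$$

For random search, the same calculation applies with $j^*$ replaced by the top entry of the next column. That entry is uniform among the other replicas, so centering removes the term $S/N$. Subtraction gives Eq. (10). ∎
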